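# How Far Deterministic Escape Can Reach in Non-convex Matrix Sensing: Sharp Bounds for Oracle Directions, Jumps and Barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

Factored matrix sensing has no spurious local minima when its restricted isometry constant $\delta$ is below $1/2$, and it can have them for every larger $\delta$. Shen et al. recently proposed leaving such minima by a deterministic jump along *simulated oracle directions* (SOD), which are read off the negative eigenvectors of the gradient matrix. We ask how far beyond $1/2$ this idea can reach, and give four sharp answers.

In rank one, the plane spanned by the current point and one oracle direction always contains a better point if $\delta_3<\sqrt3-1$. Actual over-parameterization needs search rank 8 to reach that constant. Over all ranks, and with all oracle directions available, the threshold is $\delta_{3r}=7/9$. With a perfect oracle, changing $k$ of the $r$ columns always helps exactly when $\delta_{2r}<2/(1+\sqrt{9-8k/r})$. Finally, for $\delta=\delta_{2r}\ge1/2$, every point is joined to the ground truth by a path on which the loss grows by a factor of at most $1/(4\delta(1-\delta))$, and this factor is attained. We also determine this factor at every search rank.

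## 1 Introduction

A local method that stops at a spurious minimum can be helped in two ways. One can change the landscape, usually by over-parameterizing it. One can also keep the landscape and make a non-local move. For matrix sensing (MS), the benefit of extra columns is known exactly [4, 5]. To our knowledge, no comparable result exists for non-local moves.

The SOD mechanism of Shen et al. [1] makes the second approach concrete. It takes an escape direction from a tensor-lifted problem and converts it into a jump in the original space. Its single-step form changes the factor by a rank-one matrix. This raises a question:

> *How ill-conditioned can an instance be before such a jump ceases to exist?*

A jump can fail because the oracle points the wrong way, or because no move of low rank is good enough. We find the threshold for each kind of failure. We also find the largest possible height of the barrier that a jump avoids.

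Section 2 reviews earlier work and Section 3 states the results informally. Section 4 treats oracle directions and Section 5 treats arbitrary directions. Section 6 gives the instances that prove sharpness, and Section 7 concludes.

### 1.1 Problem Setup and Preliminaries

**Problem Setup.** Let $M^\star=ZZ^\top\in\mathbb R^{n\times n}$ have rank $r^\star\ge 1$, and let $\mathcal A$ be a linear map on symmetric matrices. For a search rank $r\ge r^\star$, consider
$$\min_{X\in\mathbb R^{n\times r}}h(X):=f(XX^\top),\qquad f(M):=\tfrac12\|\mathcal A(M-M^\star)\|^2 .$$
A local minimizer $\hat X$ is *spurious* if $h(\hat X)>0$. As in [1], an *escape point* is any $\check X$ with $h(\check X)<h(\hat X)$.

**Basic Example.** Let $M^\star=\operatorname{diag}(0,1)$ and $\|\mathcal A(Y)\|^2=(1+\delta)\|Y\|^2-\delta(Y_{11}-Y_{22})^2$. For $\delta=1/2$ this is the example of [2] used in [1], with the coordinates exchanged. For $\delta>1/2$, the point $(\sqrt\delta,0)$ is a strict spurious minimum.

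**Short Preliminaries.** We use the following two notions.

**Definition 1.1 (RIP).** For $0<\delta<1$, the map $\mathcal A$ satisfies RIP$(p,\delta)$ if $(1-\delta)\|Y\|^2\le\|\mathcal A(Y)\|^2\le(1+\delta)\|Y\|^2$ for all symmetric $Y$ of rank at most $p$. The infimum of such $\delta$ is denoted $\delta_p$.

**Definition 1.2 (Oracle directions and jumps).** At a critical point $\hat X$, an *oracle direction* is an eigenvector of $\nabla f(\hat X\hat X^\top)$ with negative eigenvalue. These directions span the *oracle space* $\mathcal O$. A *rank-$k$ jump* from $X$ is any $\check X$ with $\operatorname{rank}(\check X-X)\le k$.

Criticality means $\nabla f(\hat X\hat X^\top)\hat X=0$, so $\mathcal O\perp\operatorname{range}\hat X$.

### 1.2 Notation

Matrix norms are Frobenius norms, and eigenvalues are listed in decreasing order. The set $\mathcal M_r$ consists of the positive semidefinite (PSD) matrices of rank at most $r$. The space $\mathbb S(\mathcal W)$ consists of the symmetric matrices with range in $\mathcal W$. We write $\hat M=\hat X\hat X^\top$ and
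$$\kappa=\frac{1+\delta}{1-\delta},\qquad \mu=\frac1{\kappa-1}=\frac{1-\delta}{2\delta},\qquad F=\frac{2f}{1+\delta}.$$

For a symmetric $B$ with positive and negative parts $B_+,B_-\succeq0$, let $\tau(B)=\big(\sum_{i>r}\lambda_i(B_+)^2\big)^{1/2}$. Keeping the top $r$ eigenvalues of $B_+$ gives a nearest point of $\mathcal M_r$, so
$$\operatorname{dist}(B,\mathcal M_r)^2=\tau(B)^2+\|B_-\|^2. \tag{1}$$
By the Weyl and Hoffman–Wielandt inequalities, $\tau$ is monotone in the PSD order and 1-Lipschitz.

Following [1], $u_n$ is a unit bottom eigenvector of $\nabla f(\hat M)$, the last singular triple of $\hat X$ is $(\sigma_r,v_r,q_r)$, and $E=\mathcal A^*\mathcal A(u_nv_r^\top+v_ru_n^\top)$.

## 2 Background and Related Work

### 2.1 Spurious Solutions and Over-parameterization

The threshold $1/2$ for rank one is due to [2, 3]. In general, there are no spurious minima when $\delta_{r+r^\star}<1/(1+\sqrt{r^\star/r})$, and this bound is sharp. The result is due to Zhang [4] and was extended to the regularized problem by McRae and Zhang [5]. Their counterexamples are rank-one perturbations of the identity, and we borrow that construction.

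Nuclear norm minimization succeeds when $\delta_p<\sqrt{1-r^\star/p}$ for some $p\ge4r^\star/3$ [6]. It optimizes over full matrices.

### 2.2 Escaping Spurious Solutions

Adding an extreme eigenvector of the gradient and then re-optimizing goes back at least to [7]. Replacement steps are analyzed in [8] with a search rank larger than the true rank, and in [9] for sparse vectors. Connectivity of sublevel sets has been studied for wide neural networks [10, 11].

Our proofs use the matrix obtained from $M$ by one gradient step, as do [12, 13]. Lemma 4.1 can be viewed as Toland's duality [14] restricted to a line. Averaging over random swaps is standard in the analysis of local search.

### 2.3 Tensor Lifting and Its Simulation

Motivated by the lifts of [15, 16], Shen et al. [1] propose three types of escape point: $\hat X+\theta u_nq_r^\top$, $\theta u_nq_r^\top$ and $\theta E\hat X$, for suitable scalars $\theta$. Their single-step theorem assumes that an instance-dependent score exceeds one. Their formal multi-step theorem assumes
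$$\|\hat M-M^\star\|^2\ge\kappa\sigma_r^2\operatorname{Tr}M^\star .$$

At a local minimum, the second-order condition along $u_nq_r^\top$ gives $\nabla f(\hat M)\succeq-(1+\delta)\sigma_r^2I$. Hence
$$(1-\delta)\|\hat M-M^\star\|^2\le-\langle\nabla f(\hat M),M^\star\rangle\le(1+\delta)\sigma_r^2\operatorname{Tr}M^\star,$$
and the assumption can hold only with equality. These theorems therefore do not give a range of $\delta>1/2$ in which escape is guaranteed.

## 3 Main Results

### 3.1 Escape Along Oracle Directions

We allow any combination of the current columns and the oracle directions.

**Theorem 3.1 (Oracle directions, informal).** *In rank one, a single oracle direction guarantees escape up to $\delta_3=\sqrt3-1\approx0.732$. Over all ranks, the whole oracle space guarantees escape up to $\delta_{3r}=7/9$. Neither constant can be increased.*

The first statement supports the premise of [1]. By Section 2.1, real over-parameterization reaches $\sqrt3-1$ only at search rank 8, and it then needs RIP of order 9. The second statement limits the approach, since $7/9$ is below the convex threshold $\sqrt{2/3}$ of the same order.

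### 3.2 Escape Along Arbitrary Directions

We now let the oracle know $M^\star$, and restrict only the type of move.

**Theorem 3.2 (Jumps and barriers, informal).** *Let $\delta=\delta_{2r}\ge1/2$. Rank-$k$ jumps escape every spurious minimum of every instance exactly when $k/r>1-\frac{1-\delta}{2\delta^2}$. In the worst case, a continuous escape must raise the loss by exactly the factor $\frac1{4\delta(1-\delta)}$.*

In particular, no rule of the single-step form $\hat X+uq^\top$ has a threshold above $\frac12+\frac1{6r}+O(r^{-2})$. The table compares the worst-case costs of the different remedies.

| $\delta$ | Ratio $r/r^\star$ to exceed [4, 5] | Fraction $k/r$ to exceed | Barrier factor |
|---|---|---|---|
| 0.55 | 1.49 | 0.256 | 1.010 |
| 0.60 | 2.25 | 0.444 | 1.042 |
| 0.75 | 9 | 0.778 | 1.333 |
| 0.90 | 81 | 0.938 | 2.778 |

Just above $1/2$, spurious minima are always shallow but can be hard to jump out of. At $\delta=0.55$, a climb of about 1% always suffices, while a jump may have to replace a quarter of the columns.

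## 4 Escape Along Oracle Directions (Special Case)

The argument has three steps:

- We bound the loss by the squared distance to a line of matrices, plus a penalty.
- We derive an inequality that holds whenever a subspace contains no escape point.
- We show that this inequality contradicts RIP.

### 4.1 A One-Parameter Majorant

Assume RIP$(p,\delta)$ and fix $M_0\in\mathcal M_r$. Let $\mathcal W$ be a subspace of dimension at most $p$ containing the ranges of $M_0$ and $M^\star$. Let $\mathcal H$ be the compression of $\mathcal A^*\mathcal A/(1+\delta)$ to $\mathbb S(\mathcal W)$, so that $\kappa^{-1}I\preceq\mathcal H\preceq I$. Define
$$D=M_0-M^\star,\qquad V=D-\mathcal HD,\qquad \chi=\langle V,\mathcal HD\rangle,$$
$$B_\eta=M^\star+\eta V,\qquad \Psi(M,\eta)=\|M-B_\eta\|^2+\chi\eta^2 .$$
The line $B_\eta$ joins the ground truth $B_0$ to the gradient step $B_1=M_0-\mathcal HD$.

**Lemma 4.1 (Majorant).** *We have $\chi\ge\mu\|V\|^2$. For all $M\in\mathbb S(\mathcal W)$ and $\eta\in\mathbb R$,*
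$$F(M)\le\Psi(M,\eta),\qquad \Psi(M_0,\eta)=F(M_0)+(1-\eta)^2(\|V\|^2+\chi).$$

*Proof.* Put $Y=M-M^\star-\eta D$. Expanding gives $\Psi(M,\eta)-F(M)=\langle Y,(I-\mathcal H)Y\rangle\ge0$. For $M=M_0$ we have $Y=(1-\eta)D$, which gives the identity. The bound on $\chi$ follows from $\mathcal H(I-\mathcal H)\succeq\mu(I-\mathcal H)^2$. ∎

### 4.2 An Inequality for Subspaces Without Escape

Let $M_0=\hat M$ come from a critical point with $h(\hat X)>0$. Put $\Lambda=-\mathcal HD$, which is the compression of $-\nabla f(\hat M)/(1+\delta)$ to $\mathcal W$. Then
$$\varepsilon:=F(\hat M)=\langle\Lambda,M^\star\rangle>0,\qquad \chi=\varepsilon-\|\Lambda\|^2 .$$
Since $(I-\mathcal H)(\kappa\mathcal H-I)\succeq0$,
$$\|D\|^2+\kappa\|\Lambda\|^2\le(\kappa+1)\varepsilon. \tag{2}$$
This inequality is strict if $\delta_p<\delta$.

Suppose that $\mathcal W=\operatorname{range}\hat X\oplus U\oplus U'$ is an orthogonal decomposition with $U\subseteq\mathcal O$ and $\Lambda=0\oplus\Lambda_U\oplus\Lambda'$. Let $M^\circ$ and $N$ be the compressions of $M^\star$ to $\operatorname{range}\hat X\oplus U$ and to $U$, respectively. Set
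$$\omega=\|M^\star-M^\circ\|^2,\qquad \varepsilon_U=\langle\Lambda_U,N\rangle,\qquad \varepsilon'=\langle\Lambda',M^\star\rangle=\varepsilon-\varepsilon_U .$$

**Proposition 4.2 (No-escape inequality).** *Suppose that no escape point has its columns in $\operatorname{range}\hat X\oplus U$. Then $\tau(\hat M+\Lambda_U)\ge\|\Lambda_U\|$, and for all $\xi\ge0$ and $\zeta\le1$,*
$$\|D\|^2\ge(1-\zeta^2)\|N\|^2+2(\zeta+\xi)\varepsilon_U+(1-\xi^2)\omega+\xi^2\varepsilon. \tag{3}$$

The proof, given in Appendix A.1, tests the best rank-$r$ approximation of $B_{1/(1+\xi)}$ within the subspace.

### 4.3 Formal Theorems and Limitations

**Theorem 4.3 (One oracle direction, formal).** *Let $r=r^\star=1$.*

*(a) If $\delta_3<\sqrt3-1$, then for every critical point $\hat x$ with $h(\hat x)>0$, the space $\operatorname{span}\{\hat x,u_n\}$ contains an escape point.*

*(b) For every $\delta>\sqrt3-1$, some RIP$(3,\delta)$ instance has a strict spurious minimum $\hat x$ with no escape point in $\operatorname{span}\{\hat x,u_n,E\hat x\}$.*

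*(c) With RIP$(2,\delta)$ in place of RIP$(3,\delta)$, statement (b) holds for every $\delta>1/2$.*

Part (a) is proved in Appendix A.2, and parts (b) and (c) in Section 6.1. The span in (b) contains all three types of escape point from [1]. Thus the unconditional decrease stated in the informal multi-step theorem of [1] does not hold in general.

Part (a) gives a deterministic method: alternate descent to a critical point with exact minimization over the plane. After optimizing the scale, that minimization is a problem in one variable. A polynomial has finitely many critical values, so the method reaches $M^\star$ in finitely many rounds.

**Theorem 4.4 (All oracle directions, formal).**

*(a) If $\delta_{3r}<7/9$, then every critical point $\hat X$ with $h(\hat X)>0$ has an escape point with columns in $\operatorname{range}\hat X\oplus\mathcal O$.*

*(b) For every $\delta>7/9$ and all sufficiently large $r=r^\star$, this fails at a spurious minimum of an instance that satisfies RIP$(n,\delta)$.*

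*Proof.* For (a), take $\delta=7/9$, so that $\kappa=8$ and (2) is strict. Let $U$ and $U'$ be the orthogonal projections of $\operatorname{range}Z$ onto $\mathcal O$ and onto $(\operatorname{range}\hat X\oplus\mathcal O)^\perp$. Then $\dim\mathcal W\le3r$, the matrix $\Lambda$ is block diagonal, and $\Lambda'\preceq0$.

Suppose there is no escape point. Inserting (3) with $\xi=1$ and $\zeta=1/3$ into (2) gives
$$8\|\Lambda_U\|^2+\tfrac89\|N\|^2+\tfrac83\varepsilon_U+\varepsilon<9\varepsilon .$$
This says $\|\Lambda_U-N/3\|^2<\varepsilon'$, whereas $\varepsilon'\le0$. Part (b) is proved in Section 6.2. ∎

These theorems have limitations. We do not bound the number of rounds, and the search in Theorem 4.4 is a non-convex problem whose dimension can be large. We also do not determine the threshold for oracle directions at a fixed rank $r\ge2$.

## 5 Escape Along Arbitrary Directions (General Case)

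Now $X$ is any point. Take $M_0=XX^\top$ and $\mathcal W=\operatorname{range}X+\operatorname{range}Z$, and assume RIP$(r+r^\star,\delta)$. Both results follow from the shape of the function
$$\psi(\eta)=\min_{M\in\mathcal M_r}\Psi(M,\eta),\qquad 0\le\eta\le1 .$$
It satisfies $\psi(0)=0$ and $\psi(1)\le F(M_0)$. If $V=0$, then $\psi\equiv0$.

### 5.1 The Profile Along the Line

The distance from $B_\eta$ to $\mathcal M_r$ can rise and then fall, but it cannot do both steeply. The rise is controlled by $V_+$ and the fall by $V_-$.

**Proposition 5.1 (Two slopes).** *Let $V\ne0$. After multiplying $M_0$ and $M^\star$ by a common positive scalar, we have $\|V\|^2+\chi\le1+\mu$, and there are $a,c,d\ge0$ with*
$$\frac r{r^\star}a^2+c^2\le1,\qquad d\le a,\qquad \psi(1)=d^2+\mu,$$
*such that for $0\le\eta\le1$,*
$$\psi(\eta)\le\min\{\eta a,\ d+(1-\eta)c\}^2+\mu\eta^2. \tag{4}$$

The proof is in Appendix B.1.

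### 5.2 From the Line to Jumps and Paths

**Proposition 5.2 (Partial replacement).** *Let $X,Y\in\mathbb R^{n\times r}$, let $B$ be symmetric, and let $\rho=k/r$ with $1\le k\le r$. Some rank-$k$ jump $\check X$ from $X$, with columns in $\operatorname{range}X+\operatorname{range}Y$, satisfies*
$$\|\check X\check X^\top-B\|^2\le(1-\rho)\|XX^\top-B\|^2+\rho\|YY^\top-B\|^2 .$$

**Proposition 5.3 (Paths).** *Let $\ell\ge F(M_0)$, and suppose $\psi\le\ell$ on $[0,1]$. Then a continuous path in $\{Y:F(YY^\top)\le\ell\}$ joins $X$ to a factor of $M^\star$.*

The proofs are in Appendices B.2 and B.3.

### 5.3 Formal Theorems and Limitations

**Theorem 5.4 (Rank of the jump, formal).** *Let $1\le k\le r$ and*
$$\delta^*=\frac2{1+\sqrt{9-8k/r}} .$$

*(a) Assume RIP$(2r,\delta)$ with $\delta<\delta^*$. There is $\theta<1$, depending only on $\delta$ and $k/r$, such that every $X$ has a rank-$k$ jump with $h(\check X)\le\theta h(X)$.*

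*(b) If $\delta^*\le\delta<1$, some RIP$(2r,\delta)$ instance with $r^\star=r$ has a spurious minimum that no rank-$k$ jump improves.*

*Proof.* Put $\rho=k/r$. The case $k=r$ is trivial, so let $\rho<1$. The condition $\delta<\delta^*$ is equivalent to
$$1-\rho<\frac{1-\delta}{2\delta^2}=\mu(1+2\mu). \tag{5}$$
Apply Proposition 5.2 with $B=B_\eta$ and with $YY^\top$ a nearest point of $\mathcal M_r$. By Lemma 4.1,
$$F(\check X\check X^\top)\le(1-\rho)\Psi(M_0,\eta)+\rho\,\psi(\eta).$$
If $V=0$, the right side is $(1-\rho)F(M_0)$. Otherwise, normalize as in Proposition 5.1 and put $Q=(1+\mu)(1-\rho)/\rho$. The best $\eta$ gives $F(\check X\check X^\top)\le(1-\rho)F(M_0)+\rho J$, where
$$J=\min_{0\le\eta\le1}\Big[\min\{\eta a,\ d+(1-\eta)c\}^2+\mu\eta^2+Q(1-\eta)^2\Big].$$
We claim that $J<d^2+\mu$.

**Case 1: $dc<\mu$.** Use the second entry of the inner minimum. At $\eta=1$ the resulting expression has value $d^2+\mu$ and derivative $2(\mu-dc)>0$. The claim follows.

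**Case 2: $dc\ge\mu$.** The first entry gives $\frac1J\ge\frac1{a^2+\mu}+\frac1Q$. The case assumption gives $\frac1{d^2+\mu}\le\frac1\mu-\frac1{c^2+\mu}$. Since $a^2+c^2\le1$,
$$\frac1J-\frac1{d^2+\mu}\ge\frac4{1+2\mu}+\frac1Q-\frac1\mu=\frac1{1+\mu}\left(\frac1{1-\rho}-\frac1{\mu(1+2\mu)}\right).$$
This is positive by (5), which proves the claim.

The ratio $J/(d^2+\mu)$ is continuous on the compact set $\{a^2+c^2\le1,\ c\ge0,\ 0\le d\le a\}$. It is therefore at most some $\theta_0<1$. As $d^2+\mu\le F(M_0)$, part (a) holds with $\theta=1-\rho+\rho\theta_0$. Part (b) is proved in Section 6.3. ∎

For $R\ge1$, define
$$\Gamma(\delta,R)=1+\sup\left\{\frac{\max\{sc-\mu,0\}^2}{\mu(s+c)^2}\ :\ s,c>0,\ Rs^2+c^2\le1\right\}.$$

**Theorem 5.5 (Height of the barrier, formal).** *Let $\Gamma=\Gamma(\delta,r/r^\star)$.*

*(a) Under RIP$(r+r^\star,\delta)$, every $X$ is joined to a global minimizer by a continuous path on which $h\le\Gamma h(X)$.*

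*(b) If $\Gamma>1$, some RIP$(r+r^\star,\delta)$ instance has a spurious minimum $\hat X$ from which every path to a global minimizer reaches the value $\Gamma h(\hat X)$.*

*(c) For $\delta\ge1/2$, we have $\Gamma\le\Gamma(\delta,1)=\dfrac1{4\delta(1-\delta)}$.*

*Proof.* By Proposition 5.3, part (a) follows once $\psi(\eta)\le\Gamma\psi(1)$ for $0<\eta\le1$. We may assume $V\neq0$. Write the minimum in (4) as $\eta s$, where $0\le s\le a$. Then
$$\psi(\eta)\le\eta^2(s^2+\mu),\qquad d\ge\eta s-(1-\eta)c .$$

If $sc\le\mu$, then $d^2\ge2\eta sd-\eta^2s^2\ge\eta^2s^2-2\eta(1-\eta)\mu$. Hence $d^2+\mu\ge\eta^2(s^2+\mu)$, and so $\psi(\eta)\le\psi(1)$.

If $sc>\mu$, the Cauchy–Schwarz inequality gives $\eta^2(s+c)^2\le(d+c)^2\le(d^2+\mu)(1+c^2/\mu)$. Therefore
$$\frac{\psi(\eta)}{\psi(1)}\le\frac{(s^2+\mu)(c^2+\mu)}{\mu(s+c)^2}=1+\frac{(sc-\mu)^2}{\mu(s+c)^2}\le\Gamma. \tag{6}$$

For (c), the inequalities $s+c\ge2\sqrt{sc}$ and $sc\le1/2$ show that the supremum for $R=1$ is attained at $s=c=1/\sqrt2$. Thus $\Gamma(\delta,1)=(1+2\mu)^2/(8\mu)$, which is the stated value. Part (b) is proved in Section 6.4. ∎

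We have $\Gamma=1$ exactly when $\delta\le1/(1+\sqrt{r^\star/r})$. The threshold of [4, 5] is thus the point at which the barrier appears, and Theorem 5.5 gives its height for every larger $\delta$.

The jumps and paths in this section are built from $M^\star$. Parts (a) assert that they exist and do not give efficient algorithms. Parts (b) apply to every method that makes these kinds of move.

## 6 Case Studies

All the sharpness claims come from one family. Take $t>0$ and diagonal matrices $N_0\succeq0$ and $\Lambda_0\prec tI$. Assume $\operatorname{rank}N_0\le r$, $\Lambda_0\notin\{0,N_0\}$ and $\chi:=\langle\Lambda_0,N_0-\Lambda_0\rangle\ge0$. Set
$$\hat M=\operatorname{diag}(tI_r,0),\quad M^\star=\operatorname{diag}(0,N_0),\quad V=\operatorname{diag}(tI_r,\Lambda_0-N_0),\quad T=\|V\|^2+\chi .$$
Choose $\mathcal A$ so that
$$\|\mathcal A(Y)\|^2=(1+\delta)\big(\|Y\|^2-\langle V,Y\rangle^2/T\big).$$
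This is possible because the right side is a PSD form. RIP$(p,\delta)$ holds if the $p$ largest squared entries of $V$ sum to at most $T/(1+\mu)$. In particular, it holds for every $p$ if $\|V\|^2\le(\kappa-1)\chi$.

**Lemma 6.1.** *In this instance, $F(M)=\Psi(M,\eta(M))$, where $\eta(M)=\langle V,M-M^\star\rangle/T$. The matrix $\hat M$ is a strict local minimizer of $F$ on $\mathcal M_r$, with*
$$\eta(\hat M)=1,\qquad F(\hat M)=\langle\Lambda_0,N_0\rangle>0,\qquad \nabla f(\hat M)=-(1+\delta)\operatorname{diag}(0,\Lambda_0).$$

*Proof.* The identities follow by expansion, using $\langle V,\hat M-M^\star\rangle=T$. For $M\in\mathcal M_r$ near $\hat M$, the number $\eta=\eta(M)$ is near 1. Since $\Lambda_0\prec tI$, the unique point of $\mathcal M_r$ nearest to $B_\eta$ is then $\eta\hat M$. Hence
$$F(M)\ge\Psi(\eta\hat M,\eta)=F(\hat M)+(1-\eta)^2(T-rt^2).$$
As $T>rt^2$, we get $F(M)>F(\hat M)$ unless $M=\hat M$. ∎

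### 6.1 A Misleading Oracle: Theorem 4.3(b) and (c)

Take $r=1$, $N_0=\operatorname{diag}(0,1)$ and $\Lambda_0=\operatorname{diag}(\lambda,\lambda')$, with $1>t>\lambda>\lambda'>0$. Then $u_n=\pm e_2$, while the ground truth is $e_3$. The vector $E\hat x$ is a multiple of $e_2$. For $y=(y_1,y_2,0)$,
$$F(yy^\top)=\|y\|^4+1-(ty_1^2+\lambda y_2^2+1-\lambda')^2/T .$$
Rotating $y$ onto the first axis does not increase this value. On that axis it is a convex quadratic in $y_1^2$, stationary at $y_1^2=t$. So the plane contains no escape point.

For (b), let $t,\lambda,\lambda'\to2-\sqrt3$. Then $\|V\|^2/\chi\to2+2\sqrt3$, which equals $\kappa-1$ at $\delta=\sqrt3-1$.

For (c), take $t=\delta$, $\lambda=\sqrt{\delta(1-\delta)}$ and $\lambda'=1-\delta$. Then $\chi=0$ and $T=\delta(1+\delta)$. The two largest squared entries of $V$ sum to $2\delta^2=T/(1+\mu)$.

### 6.2 An Invisible Direction: Theorem 4.4(b)

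For $r\ge2$, take $t=2$, $N_0=\operatorname{diag}(3I_{r-1},\sqrt{6(r-1)})$ and $\Lambda_0=\operatorname{diag}(I_{r-1},0)$. Then $\chi=2(r-1)$, and RIP holds at every order once $\kappa\ge8+2/(r-1)$.

The space $\operatorname{range}\hat X\oplus\mathcal O$ consists of the first $2r-1$ coordinates. Let $M\in\mathcal M_r$ be supported there. For every real $\eta$, the Eckart–Young theorem gives
$$\frac{\Psi(M,\eta)}{r-1}\ge\min\{4\eta^2,(3-2\eta)^2\}+6(1-\eta)^2+2\eta^2 .$$
The right side equals $3+3(1-2\eta)^2$ or $3+12(1-\eta)^2$. Hence $F(M)\ge3(r-1)=F(\hat M)$.

### 6.3 A Minimum That Resists Jumps: Theorem 5.4(b)

Take $t=\delta$, $N_0=I_r$ and $\Lambda_0=(1-\delta)I_r$. This is the rank-$r$ version of the basic example. It is admissible because $\delta\ge\delta^*>1/2$ and $\chi=\mu\|V\|^2$. We have $F(\hat M)=r(1-\delta)$, and with $v=\delta\eta$ we have $B_\eta=\operatorname{diag}(vI,(1-v)I)$.

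A rank-$k$ jump agrees with $\hat X$ on an $(r-k)$-dimensional subspace of $\mathbb R^r$. Hence $\check M=\check X\check X^\top=\delta P+Y$, where $P$ is an orthogonal projector of rank $r-k$ in the first block and $Y\in\mathcal M_k$. The largest eigenvalue of $B_\eta-\delta P$ is $\max\{v,1-v\}$, so
$$\|\check M-B_\eta\|^2\ge\|B_\eta-\delta P\|^2-k\max\{v,1-v\}^2 .$$
Adding $\chi\eta^2$ gives
$$\frac{\Psi(\check M,\eta)}r\ge(1-\rho)\Big[1-\delta+\frac{1+\delta}\delta(v-\delta)^2\Big]+\rho\min\Big\{\frac{v^2}\delta,\ 1-\delta+\frac{(v-\delta)^2}\delta\Big\}.$$
With the second entry of the minimum, the right side is at least $1-\delta$. With the first entry, its least value over $v$ is
$$(1-\rho)(1-\delta)+\frac{\rho(1-\rho)\delta(1+\delta)}{1+(1-\rho)\delta}.$$
This is at least $1-\delta$ exactly when (5) fails. Thus $F(\check M)\ge F(\hat M)$.

### 6.4 The Highest Barrier: Theorem 5.5(b)

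The function $(sc-\mu)/(s+c)$ increases in both variables. So if $\Gamma>1$, its supremum is attained at a pair with $sc>\mu$ and $rs^2+r^\star c^2=r^\star$. Take $t=s$, $N_0=(c+\mu/c)I_{r^\star}$ and $\Lambda_0=(\mu/c)I_{r^\star}$. Then $\chi=\mu\|V\|^2$ and $F(\hat M)=r^\star\mu(c^2+\mu)/c^2$.

Along any path from $\hat M$ to $M^\star$, the function $\eta(M)$ goes from 1 to 0. It therefore takes the value
$$\eta_*=\frac{c^2+\mu}{c(s+c)}\in(0,1).$$
Since $B_{\eta_*}=\eta_*sI_{r+r^\star}$, at that point
$$F(M)\ge r^\star\eta_*^2(s^2+\mu)=\Gamma F(\hat M),$$
by the identity in (6).

## 7 Conclusions

Oracle directions do extend the range of guaranteed recovery in rank one, from $1/2$ to $\sqrt3-1$, provided that RIP of order three holds and the whole plane is searched. Uniformly over ranks, they guarantee escape up to $7/9$ and no further. For a fixed $\delta>1/2$, a reliable jump must be able to replace a fixed fraction of the columns, although the barrier stays low until $\delta$ approaches one. Noisy measurements, and the exact threshold for a prescribed number of oracle directions at higher rank, remain open.

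## A Additional Details of Section 4

### A.1 Proof of Proposition 4.2

Take $\eta=1/(1+\xi)$, so that $B_\eta=\eta(\hat M+\Lambda+\xi M^\star)$. Its compression to $\operatorname{range}\hat X\oplus U$ is $\eta G$, where
$$G=\hat M+\Lambda_U+\xi M^\circ\succeq0 .$$
The rest of $B_\eta$ has squared norm $\eta^2(\|\Lambda'\|^2+2\xi\varepsilon'+\xi^2\omega)$.

Let $M$ be a point of $\mathcal M_r$ nearest to $\eta G$. Its range lies in the subspace, so by assumption $\varepsilon\le F(M)\le\Psi(M,\eta)$. Dividing by $\eta^2$ and using $\chi=\varepsilon-\|\Lambda_U\|^2-\|\Lambda'\|^2$ gives
$$\tau(G)^2\ge\|\Lambda_U\|^2+2\xi\varepsilon_U+\xi^2(\varepsilon-\omega). \tag{7}$$
The case $\xi=0$ is the first claim.

Next let $Y=(\hat M-M^\circ+N)+(\Lambda_U-\zeta N)$. Since $\zeta\le1$, we have $G\preceq(1+\xi)M^\circ+Y$. Since $\tau$ vanishes on $\mathcal M_r$, it follows that $\tau(G)\le\|Y\|$. The first summand of $Y$ is $\hat M-M^\circ$ with its $U$-block deleted, and the second is supported on that block. Therefore
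$$\|Y\|^2=\|D\|^2-\omega-\|N\|^2+\|\Lambda_U-\zeta N\|^2 .$$
Combining this with (7) gives (3). ∎

### A.2 Proof of Theorem 4.3(a)

Take $\delta=\sqrt3-1$, so that (2) is strict. Then $\kappa=3+2\sqrt3$. Put $K=\kappa+1$, and note that $K+\kappa=K^2/4$. Suppose that the plane contains no escape point.

**Coordinates.** Write $M^\star=zz^\top$. Since $\varepsilon>0$, the vector $u_n$ is an oracle direction, and the part of $z$ orthogonal to $\hat x$ is nonzero. Scale $\hat x$ and $z$ so that this part has norm 1. Let $\alpha$ and $\beta$ be the squared components of $z$ along $\hat x$ and $u_n$, and let $t=\|\hat x\|^2$.

Let $U=\mathbb Ru_n$, and let $U'$ be spanned by the remaining component of $z$. Then $\Lambda=\operatorname{diag}(0,\lambda,\lambda')$ with $\lambda>0$ and $\lambda'\le\lambda$. If $U'=\{0\}$, set $\lambda'=0$. We have
$$\varepsilon=\beta\lambda+(1-\beta)\lambda',\qquad \|N\|=\beta,\qquad \omega\ge1-\beta^2,\qquad \|D\|^2=(t-\alpha)^2+2\alpha+1 .$$

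**A family of inequalities.** Proposition 4.2 gives $t\ge\lambda$. Also $\lambda\le1$, because $\lambda^2\le\|\Lambda\|^2\le\varepsilon\le\lambda$. Hence
$$(t-\alpha)^2\ge2\lambda(t-\alpha)-\lambda^2\ge\lambda^2-2\alpha,$$
and so $\|D\|^2\ge1+\lambda^2$. Together with (2), this proves the case $\xi=0$ of
$$1-\xi^2(1-\beta^2)+K\lambda^2+\kappa\lambda'^2<(K-\xi^2-2\xi)\beta\lambda+(K-\xi^2)(1-\beta)\lambda'. \tag{8}$$
If $\lambda\le\beta$, then (2) and (3) with $\zeta=\lambda/\beta$ give (8) for every $\xi\in[0,1]$.

Let $\beta_0=K/(K+\kappa)=4-2\sqrt3>0.53$.

**Case 1: $\beta\le\beta_0$.** Put $\bar\lambda=\beta_0\lambda+(1-\beta_0)\lambda'$, so that $\varepsilon\le\bar\lambda$. By convexity, $K\lambda^2+\kappa\lambda'^2\ge K^2\bar\lambda^2/4$. Then (8) with $\xi=0$ gives $(1-K\bar\lambda/2)^2<0$, which is impossible.

**Case 2: $\beta>\beta_0$.** If $\lambda>\beta$, then (8) with $\xi=0$ gives $1+\kappa\lambda'^2<K(1-\beta)\lambda'$. This is impossible because $K(1-\beta)<4<2\sqrt\kappa$. So $\lambda\le\beta$, and (8) holds for all $\xi\in[0,1]$. Completing the squares in $\lambda$ and $\lambda'$ yields
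$$1-\xi^2(1-\beta^2)<\frac{(K-\xi^2-2\xi)^2}{4K}\,\beta^2+\frac{(K-\xi^2)^2}{4\kappa}\,(1-\beta)^2 .$$

For $\xi=\sqrt3-1$, the two coefficients are $1$ and $4(1-\xi^2)$. The inequality becomes $1-\beta^2<4(1-\beta)^2$, so $\beta<0.6$.

For $\xi=1/2$, the two coefficients are below $1.30$ and $2.02$, so
$$0.75<1.05\,\beta^2+2.02\,(1-\beta)^2 .$$
The right side is convex in $\beta$. It is below $0.742$ at $\beta=0.53$ and below $0.702$ at $\beta=0.6$. This contradicts $0.53<\beta<0.6$. ∎

## B Additional Details of Section 5

### B.1 Proof of Proposition 5.1

Put
$$a=\sqrt{r^\star/r}\,\|V_+\|,\qquad c=\|V_-\|,\qquad d=\tau(B_1),\qquad \bar\chi=\chi+\|(B_1)_-\|^2 .$$
By Lemma 4.1, $\bar\chi\ge\chi\ge\mu\|V\|^2>0$. Rescale so that $\bar\chi=\mu$. Then $\|V\|\le1$ and $\chi\le\mu$, and (1) gives $\psi(1)=d^2+\mu$.

Weyl's inequality gives $\lambda_{i+r^\star}(B_\eta)\le\eta\lambda_i(V_+)$. Since $B_\eta$ has rank at most $r+r^\star$,
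$$\tau(B_\eta)^2\le\eta^2\sum_{r-r^\star<i\le r}\lambda_i(V_+)^2\le\eta^2a^2 .$$
In particular, $d\le a$.

Next, $B_\eta\preceq B_1+(1-\eta)V_-$, so $\tau(B_\eta)\le d+(1-\eta)c$.

Finally, $B_\eta=\eta B_1+(1-\eta)M^\star\succeq\eta B_1$, so $\|(B_\eta)_-\|\le\eta\|(B_1)_-\|$. Substituting these three bounds into (1) gives (4). ∎

### B.2 Proof of Proposition 5.2

The claim is unchanged if $X$ and $Y$ are multiplied on the right by orthogonal matrices. By the singular value decomposition, we may therefore assume that $X^\top Y$ is diagonal. Let $x_i,y_i$ be the columns, and put $\Delta_i=y_iy_i^\top-x_ix_i^\top$ and $\Delta=\sum_i\Delta_i$. For $i\ne j$,
$$\langle\Delta_i,\Delta_j\rangle=(x_i^\top x_j)^2+(y_i^\top y_j)^2\ge0 .$$

Choose a uniformly random $k$-subset $S$, and replace $x_i$ by $y_i$ for $i\in S$. This is a rank-$k$ jump, and it adds $\Delta_S=\sum_{i\in S}\Delta_i$ to $XX^\top$. We have $\mathbb E\Delta_S=\rho\Delta$. Since $\mathbb P(i,j\in S)\le\rho$, we also have $\mathbb E\|\Delta_S\|^2\le\rho\|\Delta\|^2$. Expanding $\|XX^\top-B+\Delta_S\|^2$ shows that the claimed bound holds in expectation, and hence for some $S$. ∎

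### B.3 Proof of Proposition 5.3

We work inside $\mathbb S(\mathcal W)$. Recall that a semialgebraic set has finitely many connected components, and that each is path-connected.

**Slices.** We first show that every nonempty sublevel set of $\|M-B\|$ on $\mathcal M_r$ is connected. Each of its components contains a local minimizer $M=YY^\top$. The first-order condition is $(B-M)Y=0$. Perturb $Y$ along $uq^\top$, where $u\perp\operatorname{range}Y$ and $q$ is a last right singular vector of $Y$. The second-order condition then gives $B-M\preceq\sigma_r(Y)^2I$.

Thus $M$ keeps the top $r$ eigenvalues of $B_+$, so it is a global minimizer. The global minimizers form a single point or, in case of ties, a Grassmannian. This set is connected and meets every component, so there is only one component.

**Joining the slices.** The set
$$\{(M,\eta)\in\mathcal M_r\times[0,1]:\Psi(M,\eta)\le\ell\}$$
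is compact, and its slice at every $\eta$ is nonempty and connected. It is therefore connected. Its projection $\mathcal C$ to $\mathcal M_r$ is compact, connected and semialgebraic, and it contains $M_0$ and $M^\star$. By Lemma 4.1, $F\le\ell$ on $\mathcal C$.

**Passing to factors.** Consider the compact semialgebraic set $\{Y:YY^\top\in\mathcal C\}$. The group $O(r)$ permutes its components and acts transitively on each fibre of $Y\mapsto YY^\top$. The images of two components are therefore equal or disjoint. These finitely many closed images cover the connected set $\mathcal C$, so each of them equals $\mathcal C$. Hence the component of $X$ contains a factor of $M^\star$. ∎
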